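# How Many Random Phantom Edges Make a GNN Exact? Sharp Thresholds for Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu & Zou (2024) add *phantom edges* to a graph so that a message passing neural network (MPNN) can reproduce a Bethe approximation of joint posteriors. We determine how far this guarantee can be raised when the phantom edges are sampled uniformly at random. Our results concern expressive power on worst-case graphs with $n$ nodes, for invariant Markov random fields whose potentials depend only on the connected component.

With $(\frac18+\varepsilon)n\ln n$ phantom edges, an MPNN can output all node posteriors *exactly* with high probability. With $(\frac18-\varepsilon)n\ln n$, it cannot reliably beat the constant guess at a single node of a binary model. For the joint posteriors of all node tuples, the threshold is $\frac16 n\ln n$. With $m$ phantom edges, where $m/n$ exceeds a large constant, the GNN order needed for exact node posteriors is $\Theta(1+n\ln n/m)$.

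The proofs also show that $\ln n/(3n)$ is the sharp edge-flip probability at which colour refinement identifies a randomly perturbed arbitrary graph. The previous sufficient probability was $(1+\varepsilon)\ln n/n$.

## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured by Weisfeiler-Lehman (WL) tests. Xu & Zou (2024) measure it by the posteriors of Markov random fields (MRFs) that a network can represent. They prove that MPNNs can follow belief propagation, whereas exact inference requires separating all non-isomorphic rooted connected graphs. For link prediction they insert a batch of specially labelled phantom edges, and prove that MPNNs then capture a modified Bethe approximation. They also observe that a batch of phantom edges can break equivariance.

In this paper we ask what that loss of symmetry is worth. The modified Bethe approximation itself gains nothing: at each local minimum, the two ends of every phantom edge are independent (Proposition 1). The network, however, can use the phantom edges to tell nodes apart. We study batches drawn uniformly at random, as negative links commonly are, and prove matching upper and lower bounds on the batch size needed for exact inference.

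| Model | Target | Number of random phantom edges |
|---|---|---|
| MPNN | node posteriors | threshold $\frac18 n\ln n$ (Theorem 2) |
| MPNN | joint posteriors of all tuples | threshold $\frac16 n\ln n$ (Theorem 3) |
| $k$-GNN, $k$ at most a small multiple of $\ln n$ | node posteriors | $\Theta(n\ln n/k)$ (Theorem 4) |

At these densities many nodes receive no phantom edge, so the upper bounds cannot rely on unique identifiers.

In the second part of the paper we bound what colour refinement leaves undetermined. If there are $d$ random edges at an average node, and $d$ exceeds a large constant, the undetermined part falls into pieces of at most $(1+\varepsilon)\ln n/d$ nodes. This also holds when the random pairs are flipped without being labelled. It yields two improvements on the smoothed analysis of graph isomorphism by Anastos, Kwan & Moore (2025). We find the sharp threshold for identification by colour refinement. We also show that colour refinement alone leaves pieces of size $O(\log n)$ after $O(n)$ random flips, a statement they explicitly left unproved.

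## 2 Background

Graphs are finite, simple and undirected, have node set $V$ of size $n$, and carry node features $\boldsymbol X$. A *structure* $H$ consists of node features and a type $H(u,v)=H(v,u)$ for each pair of distinct nodes. One type is *null*, and connected components refer to the non-null pairs. We write

$$\mathrm{Dif}_H(u,v)=\{y\notin\{u,v\}: H(u,y)\neq H(v,y)\}.$$

**Colour refinement.** A partition of $V$ is *equitable* if nodes in the same class have equal features and have equally many partners of each type in each class. These numbers are its *parameters*. Colour refinement (1-WL) computes the coarsest equitable partition, called the *stable* partition. A *singleton* is a node that is alone in its class. If $u,v$ share a class of an equitable partition, then $\mathrm{Dif}_H(u,v)$ contains no singleton.

**GNNs and Weisfeiler-Lehman tests.** An MPNN layer updates $\boldsymbol h_v$ from its current value and the multiset of pairs $(H(v,u),\boldsymbol h_u)$ with non-null type. As in the proofs of Xu & Zou, updates and decoders are arbitrary functions. MPNN outputs are therefore exactly the functions of the refinement colours. We make no claim about network size or learnability.

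For $k\ge2$, a $k$-GNN is any model whose output at $v$ is a function of the $k$-WL colour of $(v,\dots,v)$. In the convention of Xu & Zou, equality of stable $k$-WL colours is equivalence in $k$-variable counting logic. It also means that Duplicator wins the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996). MPNNs with global readout are 2-GNNs. Earlier work is discussed in Appendix A.

## 3 A Random Model of Phantom Edges

### 3.1 The probabilistic formulation

An *invariant MRF* assigns to each graph a posterior

$$p(\mathbf Z\mid\mathbf X)\propto\prod_{i\in V}\Psi_i(\mathbf z_i,\mathbf x_i)\prod_{C\text{ clique}}\Psi_C(\mathbf z_C)$$

in a way that respects isomorphisms. We call it *componentwise* if each potential depends on the graph only through the connected component containing its clique. This covers the 1-WL distinguishable potentials of Xu & Zou, of any order, and is no restriction on connected graphs.

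All our lower bounds for inference use one binary pairwise model, the *hard-core MRF*:

$$\mathbf z_i\in\{0,1\},\qquad \mathbf x_i\in\mathbb R,\qquad \Psi_i=e^{\mathbf x_i\mathbf z_i},\qquad \Psi_{ij}=1-\mathbf z_i\mathbf z_j .$$

Proposition 19 of Xu & Zou refers to the Bethe free energy obtained by placing the constant potential $1$ on each phantom edge.

**Proposition 1.** *Every local minimum of this free energy satisfies $q_{uv}=q_uq_v$ on every phantom edge $uv$.*

*Proof.* The belief $q_{uv}$ enters the objective only through the mutual information $D_{\rm KL}(q_{uv}\|q_uq_v)$. For fixed marginals this term is strictly convex and is minimized by the product. □

We therefore take the true posterior as the target.

### 3.2 Problem setup

Let $P$ contain each pair of nodes independently with probability $d/n\le\frac12$, so that $P$ has about $dn/2$ edges. We use $P$ in two ways.

- In the **phantom model**, the network receives the structure $G+P$. The type of a pair records whether it is an edge of $G$ and whether it is in $P$. It may be both, and it is null if it is neither. The target is the posterior of $G$.
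- In the **perturbation model**, the input is the graph $G\triangle P$, in which the pairs of $P$ are flipped.

We write *whp* for probability $1-o(1)$ as $n\to\infty$, uniformly in $G$ and in $d$ within the stated range. The constants $\varepsilon,\delta>0$ are fixed. A network may depend on $n$ and on the MRF, but not on $G$.

A class of models *fails at density $d$* if, for every $\delta>0$, there are two connected $n$-node graphs with a distinguished node $o$ such that the following holds for the hard-core MRF. On one of the two graphs, each model in the class misses $p(\mathbf z_o=1\mid\mathbf X)$ by at least $\frac12-\delta$ with probability at least $\frac12-o(1)$. For comparison, the constant guess $\frac12$ never misses by more than $\frac12$.

## 4 Analysing the Exact Inference Capacity of GNNs with Phantom Edges

### 4.1 On MPNNs and node posteriors

**Theorem 2.**

*(a) Let $d\ge(\frac14+\varepsilon)\ln n$. For every componentwise invariant MRF there is an MPNN with $2n$ layers such that, for every $n$-node graph $G$, whp its output on $G+P$ equals $p(\mathbf z_i\mid\mathbf X)$ at all nodes $i$.*

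*(b) MPNNs fail at every density $d\le(\frac14-\varepsilon)\ln n$, even with global readout.*

*Remark.* The constant comes from the smallest confusion that can survive: four triangles look like three 4-cycles. Untouched triangles can still occur just above the threshold, but they can be decoded because untouched 4-cycles have disappeared. Part (a) shows that no graph, however dense, contains a more persistent obstruction.

### 4.2 On MPNNs and joint posteriors

For distinct nodes $i_1,\dots,i_r$, a *tuple decoder* reads $\boldsymbol h_{i_1},\dots,\boldsymbol h_{i_r}$ and the types of the pairs among these nodes. The MPNN is run once, without knowing the tuple.

**Theorem 3.**

*(a) Let $d\ge(\frac13+\varepsilon)\ln n$. For every componentwise invariant MRF there are an MPNN with $2n$ layers and a tuple decoder such that, for every $n$-node graph $G$, whp they output $p(\mathbf z_{i_1},\dots,\mathbf z_{i_r}\mid\mathbf X)$ for all tuples of all lengths.*

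*(b) Let $d\le(\frac13-\varepsilon)\ln n$. There is a forest on which, for the hard-core MRF, whp every MPNN and tuple decoder miss $p(\mathbf z_i=\mathbf z_j=1\mid\mathbf X)$ by at least $\frac1{50}$ for some pair $i,j$. Global readout does not help.*

*Remark.* The node labeling methods analysed by Xu & Zou use one run per target link or per source node, and their guarantees are at the Bethe level. Above this threshold, one run carries all exact joint posteriors.

### 4.3 On higher-order GNNs

**Theorem 4.** *There are an absolute constant $c>0$ and, for each $\varepsilon>0$, a constant $d_0(\varepsilon)$ with the following properties.*

*(a) Let $d\ge d_0(\varepsilon)$ and $k\ge(1+\varepsilon)\frac{\ln n}{d}+2$. For every invariant MRF there is a $k$-GNN that, for every $n$-node graph $G$, whp outputs all node posteriors exactly on input $G+P$.*

*(b) If $d\ge1$ and $2\le k\le c\frac{\ln n}{d}$, then $k$-GNNs fail at density $d$.*

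*Remark.* The lower bounds concern uniform sampling. A deliberately designed phantom graph, such as an asymmetric spanning tree, already acts as a list of node identifiers.

## 5 Extending the Analysis to Randomly Perturbed Graphs

We now state the structural result behind these upper bounds. For classes $A,B$ of an equitable partition, possibly equal, put

$$\rho_\tau(A,B)=\frac{|\{(x,y)\in A\times B: x\ne y,\ H(x,y)=\tau\}|}{|A||B|}.$$

A *background* $b$ assigns a type $b(A,B)=b(B,A)$ to each pair of classes. Its *residual graph* consists of the pairs whose type differs from the background. The background is *admissible* if $b(A,B)=\tau$ whenever $\rho_\tau(A,B)>\frac12$. Admissible backgrounds always exist, and they leave singletons isolated.

**Theorem 5.** *Let $d\ge d_0(\varepsilon)$, and let $H$ be $G+P$ or $G\triangle P$ for an arbitrary graph $G$. Whp the stable partition of $H$ has both of the following properties.*

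*(a) For some admissible background, all residual components have at most $\max\{1,(1+\varepsilon)\frac{\ln n}{d}\}$ nodes.*

*(b) For every admissible background, all residual components have at most $\max\{1,2(1+\varepsilon)\frac{\ln n}{d}\}$ nodes.*

The *disparity graph* of Anastos et al. (2025) is the residual graph of the majority background, which is admissible. A test *identifies* a graph if it distinguishes it from every non-isomorphic graph.

**Corollary 6.**

*(a) If $d\ge(\frac13+\varepsilon)\ln n$, then for every $G$, whp colour refinement identifies $G\triangle P$. If $d\le(\frac13-\varepsilon)\ln n$, then for some $G$, whp it does not.*

*(b) If $d$ exceeds an absolute constant, then for every $G$, whp the disparity graph of the stable partition of $G\triangle P$ has components of size $O(1+\frac{\ln n}d)$.*

## 6 Conclusion

Uniformly random phantom edges can raise MPNNs from Bethe approximations to exact posteriors. For componentwise MRFs on worst-case graphs, this happens at $\frac18n\ln n$ edges for nodes and at $\frac16n\ln n$ edges for all tuples. With fewer edges, down to a large constant number per node, the required GNN order grows in inverse proportion to their number. We have not optimized that constant, and we do not determine the required order below it.

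# Appendix

## A Extended Related Works

**Randomized GNNs.** Random node features make MPNNs universal on graphs of bounded size (Abboud et al., 2021). Random node deletion (Papp et al., 2021) and learned random rewiring (Qian et al., 2023) also increase expressive power. Nerem et al. (2026) study random features across graph sizes. One of their constructions, like ours, hides information in unions of cycles that the randomness fails to expose. In our setting the phantom edges are the only source of randomness.

**Colour refinement on random inputs.** Babai et al. (1980) treated uniformly random graphs, and Gaudio et al. (2022) began the study of perturbed graphs. The closest work is Anastos et al. (2025). We use their Theorem 1.2:

> If $(1+\varepsilon)\ln n\le d\le n/2$, then for every graph $G$, whp colour refinement gives all nodes of $G\triangle P$ different colours.

They note that small regular components defeat colour refinement when $d\le\frac1{20}\ln n$. They obtain disparity components of size $O(\log n)$ from colour refinement when $d\ge100\ln\ln n$. In their Section 1.3.7 they report being unable to do this for constant $d$, and their polynomial-time algorithm for $d\ge100$ uses a higher-dimensional WL test. Corollary 6 settles the threshold and the constant-$d$ statement, with a constant that may be larger than 100.

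**Ideas taken from earlier work.** We borrow the disparity graph, sprinkling through a core, and the logarithmic degree bound (1) from Anastos et al. Lemma 11 is a variant of their result on the 3-core, for which we give a separate counting proof. Complementing between colour classes appears in Arvind et al. (2017) and Kiefer et al. (2015), and Lemma 14 is an easy case of their analyses. Lemma 9 is the standard parity construction (Cai et al., 1992; see also Atserias & Dawar, 2019). The counting in Lemma 12 resembles the proof of Bondy's theorem (1972). The main new steps are the combination of Lemmas 12 and 13, which avoids a loss from the maximum degree, and the decoding argument in Lemmas 16 and 17.

## B Proof w.r.t. Lower Bounds

A set of nodes is *untouched* if no edge of $P$ meets it.

**Lemma 7.** *Let $1\le s\le\ln n$ and $ds\le(1-\varepsilon)\ln n$. Among $N\ge n/(3\ln n)$ disjoint sets of $s$ nodes, whp $(1+o(1))Ne^{-ds}$ are untouched. This number tends to infinity.*

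*Proof.* One set is untouched with probability $(1-d/n)^{s(n-s)+\binom s2}=(1+o(1))e^{-ds}$. For two sets, the joint probability is the product of these probabilities times $(1-d/n)^{-s^2}=1+o(1)$. Since $Ne^{-ds}\ge n^\varepsilon/(3\ln n)$, Chebyshev's inequality applies. □

Write $aF$ for $a$ disjoint copies of $F$.

**Lemma 8.** *Let $F_0,F_1$ be featured graphs with $s_0,s_1\le\ln n$ nodes and hard-core partition functions $Z_0,Z_1$. Let $k\ge2$ and $a_0,a_1\in\{1,\dots,4\}$. Suppose that $k$-WL does not distinguish $a_0F_0$ from $a_1F_1$, and that $Z_1^{a_1}\ge\frac43Z_0^{a_0}$. Then $k$-GNNs fail whenever $d\max(s_0,s_1)\le(1-\varepsilon)\ln n$.*

*Proof.* Note that $a_0s_0=a_1s_1$. Put $N=\lfloor(n-1)/(s_0+s_1)\rfloor$, and let $K$ be a large constant depending on $\delta$.

**The graphs.** The graph $G$ has $N$ copies of each $F_j$, a hub $o$ adjacent to all other nodes, and enough leaves with feature $0$ to reach $n$ nodes. The graph $G'$ is the same, except that it has $N+a_0K$ copies of $F_0$ and $N-a_1K$ copies of $F_1$.

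The odds of $\mathbf z_o=1$ equal $e^{\mathbf x_o}$ divided by the partition function of the graph without $o$. The odds in $G$ and $G'$ therefore differ by a factor of at least $(4/3)^K$. Choose the common feature $\mathbf x_o$ so that the two odds are reciprocal. For large $K$, one posterior is at most $\delta$ and the other is at least $1-\delta$.

**The coupling.** Suppose the graph has $N_j$ copies of $F_j$, of which $t_j$ are touched. Let $n'$ count the nodes outside the untouched copies. Then

$$\Pr(t_0,t_1)=\binom{N_0}{t_0}\binom{N_1}{t_1}(1-d/n)^{\binom n2-\binom{n'}2}\,w(t_0,t_1),$$

where $w(t_0,t_1)$ is the probability that random edges on these $n'$ nodes touch all $t_0+t_1$ copies. Only the two binomial coefficients differ between $G$ and $G'$. The ratio of the probability for $G'$ to that for $G$ is

$$\prod_{i=1}^{a_0K}\frac{N+i}{N-t_0+i}\ \prod_{i=0}^{a_1K-1}\frac{N-t_1-i}{N-i}.$$

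By Lemma 7, under $G$ this ratio is whp $(1+o(1))e^{dK(a_0s_0-a_1s_1)}=1+o(1)$. Hence the two laws of $(t_0,t_1)$ have total variation distance $o(1)$.

Given $(t_0,t_1)$, the structure on the $n'$ remaining nodes has the same law in both cases. So we can couple the inputs so that, whp and up to isomorphism, one arises from the other by replacing an untouched $Ka_0F_0$ with an untouched $Ka_1F_1$. These parts are attached only to the hub. Duplicator wins by playing her strategies on them and the identity elsewhere.

Any $k$-GNN thus gives the same output at $o$ in both inputs whp. That output is at distance at least $\frac12-\delta$ from one of the two posteriors. □

**Proof of Theorem 2(b).** Use Lemma 8 with $k=2$, $F_0=C_3$, $F_1=C_4$, zero features, and $(a_0,a_1)=(4,3)$. Both $4C_3$ and $3C_4$ are 2-regular on 12 nodes. Also $Z_1^3=7^3\ge\frac43\cdot4^4=\frac43Z_0^4$. □

**Proof of Theorem 3(b).** Take $\lfloor n/3\rfloor$ paths on three nodes, add isolated nodes as needed, and set all features to zero. By Lemma 7, whp two paths are untouched. Let $i,j$ be the ends of one, and let $j'$ be an end of the other. The decoder receives the same input for $(i,j)$ and $(i,j')$. The true probabilities are $\frac15$ and $(\frac25)^2$, which differ by $\frac1{25}$. □

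**Lemma 9.** *There is an absolute constant $C$ such that, for each $k\ge2$, two graphs on the same number $s\le Ck$ of nodes are indistinguishable by $k$-WL and have different independence numbers.*

*Proof.* Take a connected cubic expander $B$ on $O(k)$ vertices such that deleting any $k$ or fewer vertices leaves a *large* component, containing more than half of all vertices.

For $g:V(B)\to\mathbb F_2$, let $F(g)$ have nodes $(w,\sigma)$, where $\sigma$ assigns bits with sum $g(w)$ to the three edges at $w$. Two nodes are adjacent if they give different bits to a common edge. An independent set of size $|V(B)|$ exists exactly when $\sum_wg(w)=0$, and no larger one exists. Take $g_0$ with odd sum and $g_1=0$.

For $\beta\in\mathbb F_2^{E(B)}$, let $\partial\beta(w)$ be the sum of $\beta$ over the edges at $w$. Let $Q$ be the set of vertices of $B$ that lie under a pebble. Duplicator maintains a vector $\beta$ such that pebbled nodes correspond by $\sigma\mapsto\sigma+\beta$, and $\partial\beta=g_0+\mathbf 1_x$ for some $x$ in the large component of $B-Q$. Such a position is a partial isomorphism. A suitable $\beta$ exists initially because $B$ is connected.

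After a pebble is lifted, she does the following for each $w$. She chooses a path in $B-Q$ from $x$ to the large component of $B-Q-w$, and adds its edges to $\beta$. Translation by the resulting vector is a bijection on the nodes over $w$. These bijections form her move. Wherever the pebble is placed, the corresponding vector restores the invariant. □

**Proof of Theorem 4(b).** Take the graphs of Lemma 9, with $F_1$ having the larger independence number. Give all their nodes one feature, large enough that $Z_1\ge\frac43Z_0$. Apply Lemma 8 with $a_0=a_1=1$ and $\varepsilon=\frac12$, and set $c=1/(2C)$. □

## C Proof w.r.t. Singletons

If $d>2\ln n$, whp all nodes are singletons by the theorem quoted in Appendix A. In the phantom model we apply that theorem to $P$ alone. We therefore assume $d\le2\ln n$ in Appendices C and D.

Fix $0<\gamma\le\frac1{100}$. Put $\alpha=\gamma/200$ and $L=\lceil\gamma d\rceil$, and let $d$ be large in terms of $\gamma$. The *$L$-core* is the largest node set inducing minimum degree at least $L$. Whp $P$ has the following properties.

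- **(R1)** All degrees are at most $10\ln n$, and no two nodes have three common neighbours.
- **(R2)** Every nonempty set of at most $3\alpha n$ nodes induces average degree less than $\gamma d/10$.
- **(R3)** Disjoint sets $A,B$ of size at least $\alpha n/2$ are joined by at least $\frac34\frac dn|A||B|$ edges.
- **(R4)** For every $L'\le d/2$, the $L'$-core has at least $(1-\alpha)n$ nodes.

Property (R1) follows from a binomial tail bound and $n^5(d/n)^6=o(1)$. The failure probability of (R2) is at most

$$\sum_{1\le m\le3\alpha n}\Big[\frac{en}m\Big(\frac{10em}{\gamma n}\Big)^{\gamma d/20}\Big]^m=o(1).$$

Property (R3) follows from Chernoff's bound and a union bound over $4^n$ pairs of sets. For (R4), repeatedly delete nodes of degree less than $L'$. If $\lceil\alpha n\rceil$ nodes were deleted, they and their complement would violate (R3).

**Lemma 10.** *For every $G$, whp every equitable partition of $H=G\triangle P$ has fewer than $\alpha n$ non-singletons.*

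*Proof.* **Large classes.** We first show that the following holds whp for $r\in\{1,8\}$. For all disjoint sets $B_1,\dots,B_r$ of size at least $n/16$, and every list $\Lambda$ of at most $d^{(r-1)/2}$ vectors, fewer than $\alpha n/2$ nodes $v$ satisfy $(\deg_H(v,B_i))_{i\le r}\in\Lambda$.

Fix the sets, the list, and a set $A$ of $\lceil\alpha n/2\rceil$ nodes. Condition on the pairs inside $A$. The variables $\deg_H(v,B_i)$ with $v\in A$ are now independent. Each is a constant plus a signed sum of at least $n/32$ Bernoulli variables of mean $d/n$. At least half the signs agree, so the bound on the mode of a binomial distribution shows that each value has probability $O(d^{-1/2})$.

All nodes of $A$ therefore have their vector in $\Lambda$ with probability at most $(C'/\sqrt d)^{\alpha n/2}$, where $C'$ is absolute. There are at most $18^ne^{o(n)}$ choices of the sets and the list. This proves the claim for large $d$.

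Taking $r=1$ and $B_1=V$ shows that all classes have fewer than $\alpha n/2$ nodes. We can then form eight disjoint unions of classes, each of size at least $n/16$. There are at most $d^3$ classes of size at least $n/d^3$. By the case $r=8$, they contain fewer than $\alpha n/2$ nodes in total.

**Small classes.** Suppose there are at least $\alpha n$ non-singletons. Take classes in decreasing order of size until their union $T$ has at least $\alpha n$ nodes. The last class has size $a$ with $2\le a<n/d^3$, and $|T|\le2\alpha n$.

Put $r=\lceil n/a\rceil\ge d^3$. The set $T$ contains at most $r$ classes. Group the classes of $B=V\setminus T$ into at most $r$ buckets of size at most $2a$. For a given $a$, there are at most $(2r)^n$ choices for the classes in $T$ and the buckets.

Call the least node of each class in $T$ its leader, and let $A$ be the set of other nodes of $T$. Then $|A|\ge\alpha n/2$. By (R3), $P$ has at least $\alpha dn/4$ edges between $A$ and $B$. Each $v\in A$ has the same $H$-degree into each bucket as its leader.

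We bound the probability of these two events for a fixed choice of classes and buckets. Condition on all pairs except those between $A$ and $B$. This fixes the degrees of the leaders. Let $\xi$ count the $P$-edges from one $v\in A$ to one bucket. Its mean $\mu$ is at most $2ad/n\le4r^{-2/3}$, and $\Pr(\xi=j)\le\mu^j/j!$.

The degree requirement prescribes a signed count of these edges. A nonzero prescribed value excludes $\xi=0$, and the value zero excludes $\xi=1$. With $\lambda=r^{1/6}$ we have $\lambda\mu\le4r^{-1/2}\le\frac12$, so

$$\mathbb E\big[\lambda^\xi\,\mathbf 1_{\text{requirement}}\big]\le\max\{e^{\lambda\mu}-1,\ e^{\lambda\mu}-\lambda\mu\}\le1+(\lambda\mu)^2\le e^{16/r}.$$

There are at most $nr$ independent requirements. By Markov's inequality, the probability that all hold and that there are at least $\alpha dn/4$ edges is at most $e^{16n}r^{-\alpha dn/24}$. Multiplying by $(2r)^n$ and summing over $a$ gives $o(1)$ for large $d$. □

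**Lemma 11.** *In either model, whp every node in the $L$-core of $P$ is a singleton of the stable partition.*

*Proof.* An equitable partition of $G+P$ is equitable for $P=\emptyset\triangle P$. It therefore suffices to treat $H=G\triangle P$.

Put $\ell=\ln^2n$. A *test set of rank $j\ge0$* is a union $Y$ of $j$ sets $\mathrm{Dif}_G(u,u')$ with $|Y|\ge j\ell$. There are at most $n^{2j}$ of them, and they do not depend on $P$. Call $v$ *exceptional for $Y$* if, for some $v'\ne v$, the set $\mathrm{Dif}_G(v,v')\setminus Y$ has at most $\ell$ nodes and contains at least ten $P$-neighbours of $v$.

Whp every test set $Y$ of rank $j$ has the following two properties.

1. *At most $j$ nodes are exceptional for $Y$.* Indeed, $j+1$ exceptional nodes require at least $5(j+1)$ distinct edges. The failure probability is at most
$$\sum_{j\ge0}n^{2j}\big(n^2\ell^{10}(d/n)^5\big)^{j+1}=o(1).$$

2. *At most $|Y|/4$ nodes of $Y$ lie outside the $L$-core.* Write $P=P'\cup P''$ with independent parts of equal density, and condition on $P'$ satisfying (R4). Each node outside the $L$-core of $P'$ independently has at least $L$ neighbours in that core through $P''$, with probability at least $1-2^{-8}$. Such a node is in the $L$-core of $P$. A fixed nonempty $Y$ thus fails with probability at most $2^{|Y|}2^{-2|Y|}$, and $\sum_{j\ge1}n^{2j}2^{-j\ell}=o(1)$.

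Let $M$ be the set of non-singletons in the $L$-core, and suppose $M\neq\emptyset$. Start with $Y=\emptyset$. While some $u,u'$ in one class satisfy $|\mathrm{Dif}_G(u,u')\setminus Y|>\ell$, add $\mathrm{Dif}_G(u,u')$ to $Y$. The result is a test set of some rank $j$.

A node of $\mathrm{Dif}_G(u,u')$ that is $P$-adjacent to neither $u$ nor $u'$ lies in $\mathrm{Dif}_H(u,u')$, so it is not a singleton. By (R1), $Y$ contains at most $20j\ln n\le|Y|/4$ singletons. Property 2 now gives $|Y|\le2|M|$. Hence $j\le|M|/2$, and at least half the nodes of $M$ are not exceptional.

Let $v\in M$ be such a node, and let $v'\neq v$ share its class. The node $v$ has at least $L$ $P$-neighbours in the core. Discard $v'$, at most two that are also $P$-neighbours of $v'$, and at most nine in $\mathrm{Dif}_G(v,v')\setminus Y$. Each remaining neighbour lies in $Y$ or in $\mathrm{Dif}_H(v,v')$, and so lies in $Y\cup M$.

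The set $Y\cup M$ has at most $3|M|\le3\alpha n$ nodes by Lemma 10. It induces average degree at least $(L-12)/6$ in $P$. For large $d$ this contradicts (R2). □

## D Proof w.r.t. Residual Components

### D.1 Closed sets: a tool for the proof

The next two lemmas are deterministic. The first bounds the number of ways in which ambiguity can spread from given seed nodes, independently of the degrees.

**Lemma 12.** *Fix a structure $H$, a nonempty node set $Q$ and an integer $s\ge1$. There is a family $\mathcal F$ of at most $4^s$ sets of size $s$ with the following property. If $S\supseteq Q$ contains no member of $\mathcal F$, then some set $U$ with $Q\subseteq U\subseteq S$ and $|U|<s$ satisfies*

$$u,u'\in U\ \text{ and }\ \mathrm{Dif}_H(u,u')\subseteq S\quad\Longrightarrow\quad\mathrm{Dif}_H(u,u')\subseteq U .$$

*Proof.* If $|Q|\ge s$, let $\mathcal F$ consist of one $s$-subset of $Q$. Otherwise start with $U=Q$ and $I=\emptyset$, and repeat the following step while $|U|<s$.

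Using a fixed rule, choose $u,u'\in U$ with $\mathrm{Dif}_H(u,u')\cap I=\emptyset$ and a node $y\in\mathrm{Dif}_H(u,u')\setminus U$. Stop if there is no such choice. Put $y$ in $U$ if $y\in S$, and in $I$ otherwise.

Partition $U$ according to the types towards the nodes of $I$. The number of parts never decreases. It increases whenever $I$ grows, since $y$ separates $u$ from $u'$. Hence $|I|<|U|\le s$ throughout.

A run is thus determined by at most $2s$ binary answers, and there are at most $4^s$ runs. Let $\mathcal F$ consist of the final sets $U$ of size $s$. If $S$ contains none of them, its run stops with $|U|<s$. Since $I\cap S=\emptyset$, the stopping condition gives the required implication. □

The second lemma shows that a large residual component can be reached from very few seeds. Given an equitable partition, call $U$ *closed* if $\mathrm{Dif}_H(u,u')\subseteq U$ whenever $u,u'\in U$ share a class.

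**Lemma 13.** *Fix an equitable partition and an admissible background. Suppose a class $A$ meets a residual component with at least $s$ nodes. Then there is a nonempty $Q\subseteq A$ with $|Q|\le2\lceil\log_2s\rceil+6$ such that every closed set containing $Q$ has at least $s$ nodes.*

*Proof.* Take a residual tree $T$ on $s$ nodes, rooted in $A$, and put $m=2\lceil\log_2s\rceil+5$. Let $\phi_0$ be the identity on $T$.

Draw maps $\phi_1,\dots,\phi_m$ independently as follows. Send the root to a uniform node of $A$. For a child $y$ of $x$, choose $\phi_i(y)$ uniformly among the nodes in the class of $y$ that have type $H(x,y)$ to $\phi_i(x)$. By equitability, each $\phi_i(x)$ is uniform on the class of $x$.

For a child $y$ of $x$ and $0\le i\le m$, call $(y,i)$ *blocked* if, for every $j\in\{1,\dots,m\}\setminus\{i\}$, the node $\phi_j(x)$ is distinct from $\phi_i(y)$ and has type $H(x,y)$ to it. This type is not the background, so its density is at most $\frac12$. Hence $(y,i)$ is blocked with probability at most $2^{1-m}$. Since $s(m+1)2^{1-m}<1$, we can fix maps with no blocked pair.

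Let $Q$ be the set of images of the root, and let $U\supseteq Q$ be closed. Suppose all images of $x$ lie in $U$, and let $y$ be a child of $x$. For each $i$ there is a $j$ such that either $\phi_i(y)=\phi_j(x)$ or $\phi_i(y)\in\mathrm{Dif}_H(\phi_i(x),\phi_j(x))$. So all images of $y$ lie in $U$. By induction, $T=\phi_0(T)\subseteq U$. □

### D.2 Exposing the random edges in three rounds

Choose $0<\eta\le\frac1{10}$ with $(1-6\eta)(1+\varepsilon)>1$, and put $\gamma=\eta^2$. Write $P=P_0\cup P_1\cup P_2$ with independent parts. The first two have edge probability $\eta d/n$, and the third has edge probability at least $(1-2\eta)d/n$. Let $\pi$ be the stable partition of $H$.

**Round 0.** Let $R$ be the $L$-core of $P_0$, and put $W=V\setminus R$. By (R4) for $P_0$, whp $|R|\ge(1-\eta)n$. Reveal $P_0$ and all pairs inside $W$. This fixes the induced structure $H[W]$.

For $i=1,2$, let $S_i$ be the set of nodes of $W$ with fewer than $L$ neighbours in $R$ through $P_i$. Given what has been revealed, all events $v\in S_i$ are independent. For large $d$ we have $\Pr(v\in S_1)\le\frac12$. If $\xi$ counts the $P_2$-neighbours of $v$ in $R$, then

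$$\Pr(v\in S_2)\le\eta^{-\gamma d}\,\mathbb E\,\eta^{\xi}\le\eta^{-\gamma d}e^{-(1-\eta)(1-3\eta)d}\le e^{-(1-5\eta)d}=:\kappa .$$

For large $d$ we also have $4\kappa\le e^{-(1-6\eta)d}$.

Every node outside $S_1\cap S_2$ is in the $L$-core of $P$. By Lemma 11, whp all these nodes are singletons of $\pi$. We intersect this event with the events below, and never condition on it.

**Round 1.** Label each node of $W$ by its features. In the phantom model, also include its set of $G$-neighbours in $R$. Reveal $S_1$. Let $\pi_1$ be the coarsest equitable partition of $H[W]$ that respects these labels and makes all nodes of $W\setminus S_1$ singletons.

On the event above, the restriction of $\pi$ to $W$ has these properties, so it refines $\pi_1$. Write $\hat A$ for the class of $\pi_1$ containing a class $A\subseteq W$ of $\pi$. Fix an admissible background $b_1$ for $\pi_1$, with residual graph $D_1$. Both $\pi_1$ and $D_1$ are determined before $S_2$ is revealed. Whp,

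$$|\mathrm{Dif}_{H[W]}(u,u')|\le5\ln n\ \text{ for all }u,u'\text{ in one class of }\pi_1,\qquad \max\deg D_1\le11\ln n. \tag{1}$$

For the first bound, such a difference set lies in $S_1$, and $n^22^{-5\ln n}=o(1)$. For the second, let $y$ be a $D_1$-neighbour of $u$. By admissibility, $y\in\mathrm{Dif}_{H[W]}(u,u')\cup\{u'\}$ for at least half the nodes $u'$ in the class of $u$. Averaging over $u'$ gives $\deg_{D_1}(u)\le2(5\ln n+1)$.

**Round 2** reveals $S_2$. Any set $U\subseteq W$ fixed before this round lies in $S_2$ with probability at most $\kappa^{|U|}$.

### D.3 Proof of Theorem 5

For $j=1,2$, put $s_j=\lfloor j(1+\varepsilon)\ln n/d\rfloor+1$. Call a nonempty set $Q\subseteq W$ a *$j$-seed* if $|Q|\le2\lceil\log_2s_j\rceil+6$ and $Q$ is covered by $j$ balls of radius 2 in $D_1$. By (1), there are at most $n^j(\ln n)^{O(\ln\ln n)}=n^{j+o(1)}$ such seeds. Whp the following hold.

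- **(E1)** No component of $D_1$ with at least $s_1$ nodes lies in $S_2$.
- **(E2)** For $j=1,2$, every $j$-seed contained in $S_2$ lies in a set of fewer than $s_j$ nodes that is closed for $\pi$ in $H[W]$.

The failure probability of (E1) is at most $n\kappa^{s_1}=o(1)$. For (E2), apply Lemma 12 to $H[W]$ and each $j$-seed. The probability that $S_2$ contains a member of any of the resulting families is at most

$$n^{j+o(1)}(4\kappa)^{s_j}\le n^{\,j+o(1)-j(1-6\eta)(1+\varepsilon)}=o(1).$$

The sets supplied by Lemma 12 are closed for $\pi$, because two nodes in one class of $\pi$ differ only on non-singletons, and these lie in $S_2$.

Let $b$ be an admissible background for $\pi$. Let $K$ be a residual component with at least two nodes. Every class meeting $K$ consists of non-singletons, and so lies in $S_2$.

**Case 1: $b(A,B)=b_1(\hat A,\hat B)$ for all classes $A$ meeting $K$ and all classes $B\subseteq W$.** Then $K$ is a component of $D_1$. By (E1), $|K|<s_1$.

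**Case 2: $b(A,B)\ne b_1(\hat A,\hat B)$ for some such $A,B$.** By admissibility, the type $b_1(\hat A,\hat B)$ has density at most $\frac12$ between $A$ and $B$. So the closed $D_1$-neighbourhood of each node of $A$ contains at least half of $B$. Among any three nodes of $A$, two are therefore within distance 2. It follows that two balls of radius 2 cover $A$.

If $|K|\ge s_2$, Lemma 13 applied in $H[W]$ gives a 2-seed that contradicts (E2). This proves (b).

For (a), define $b(A,B)$ to be the type of density greater than $\frac12$ if there is one, and $b_1(\hat A,\hat B)$ otherwise. This covers all pairs of distinct nodes, since a singleton has just one type to any other class. The background is admissible.

In Case 2, each node of $A$ is now $D_1$-adjacent to strictly more than half of $B$. So one ball of radius 2 covers $A$, and the same argument gives $|K|<s_1$. □

## E Proof w.r.t. Exact Inference

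### E.1 Proof of Theorem 4(a)

By Theorem 5, whp $H=G+P$ has a background whose residual components have at most $k-1$ nodes. Each stable class is definable in two-variable counting logic, and hence so is residual adjacency. For a rooted component $K$, with its classes and types recorded, the statement "the residual component of $x$, rooted at $x$, is isomorphic to $K$" needs only $|K|+1\le k$ variables.

Suppose $(H',v')$ has the same $k$-WL colour as $(H,v)$, and interpret these formulas in $H'$. Both structures have equally many residual components of each kind, and $v,v'$ lie in isomorphic rooted components. Pairs in different components have the background type. Matching the components therefore gives $(H,v)\cong(H',v')$.

So whp the colour of each node determines the rooted graph $(G,v)$ up to isomorphism. It therefore determines the posterior. □

### E.2 Proof of Theorem 3(a) and Corollary 6

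**Lemma 14.** *Let $H,H'$ have equitable partitions with the same class sizes, features and parameters. Suppose some background for $H$ has residual components of size at most two. Then every partial injection from $H$ to $H'$ that preserves classes and types extends to an isomorphism.*

*Proof.* Use the same background in $H'$. The parameters show that its residual graph is also a matching. Each class is unmatched, perfectly matched to itself, or perfectly matched to one other class. The pattern and the types are the same in both structures.

The given map preserves residual edges and non-edges. Extend it to the residual partners of its nodes, and then match the remaining components of each kind. □

**Proof of Corollary 6.** Part (b) follows from Theorem 5(b). If $d\ge(\frac13+\varepsilon)\ln n$, then $(1+\varepsilon)\ln n/d<3$. Theorem 5(a) and Lemma 14 give the positive half of (a).

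For the negative half, let $G$ consist of disjoint triangles and at most two isolated nodes. By Lemma 7, whp two triangles are untouched. Replacing them by a 6-cycle gives a non-isomorphic graph that colour refinement does not distinguish. □

Our MPNNs have no global readout, so they must also recover the class sizes. Call a structure *$s$-split* if one connected component $\Gamma$ contains more than $n/2$ singletons and every other component has fewer than $s$ nodes. Let $\chi(v)$ be the colour of $v$ after $2n$ rounds of refinement.

**Lemma 15.** *Let $s\in\{3,4\}$.*

*(a) If $d\ge(\frac1s+\varepsilon)\ln n$, then whp $G+P$ is $s$-split.*

*(b) Let $H,H'$ be $s$-split on $n\geq 6$ nodes, and suppose $\chi(v)=\chi(v')$. Then either $v,v'$ lie in small components that are isomorphic as rooted structures, or $v\in\Gamma$ and $v'\in\Gamma'$. In the latter case, $\Gamma$ and $\Gamma'$ are unions of stable classes with the same colours, class sizes and parameters.*

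*Proof.* (a) For $d>2\ln n$, whp $P$ is connected and all nodes are singletons. Otherwise use Section D.2. By (R2), each component of $P[R]$ has more than $3\alpha n$ nodes. By (R3), $P[R]$ is therefore connected, and its nodes are singletons. Any component of $H$ not containing $R$ is a component of $H[W]$ inside $S_2$. Such a component has $s$ or more nodes with probability at most $n\kappa^s=o(1)$.

(b) Refinement on the disjoint union of $H$ and $H'$ stabilizes within $2n$ rounds. So the components of $v$ and $v'$ have the same colours, the same non-null parameters, and isomorphic rooted universal covers. A large component has more than three colours, so it cannot correspond to a small one.

A connected structure on at most three nodes is determined by its rooted universal cover. Indeed, a tree is its own cover. The cover of a triangle is an infinite path, and three consecutive edges from the root recover the triangle.

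A component that shares a colour with $\Gamma$ contains all the colours of $\Gamma$, including those of its singletons. So $\Gamma$ is a union of classes, and likewise $\Gamma'$. Double counting edges determines the ratios of their class sizes. The smallest size is 1 in both, so the sizes agree. The null parameters then agree as well. □

**Proof of Theorem 3(a).** Whp $G+P$ is 3-split and has a background with residual components of size at most two. Take two structures with these properties, and two tuples with the same colours and pair types.

On the large components, Lemmas 15 and 14 extend the correspondence of tuple nodes to an isomorphism. Each small component is a node or an edge, and is determined by the colour of any of its nodes. Two tuple nodes outside the large component share a component exactly when their type is non-null.

The unions of the components meeting the two tuples are therefore isomorphic, by a map that matches the tuples. Since the MRF is componentwise and invariant, the joint posteriors agree. So the decoder that sends colours and pair types to the posterior is well defined on all such structures. □

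### E.3 Proof of Theorem 2(a)

Residual components of size three do not by themselves determine a structure. For example, take two triangles on three classes of size two, with each triangle meeting each class. Complementing between two of the classes gives a 6-cycle with the same parameters. We show that the rest of the graph tells the decoder which background to use.

Call two stable classes, possibly equal, *linked* if at least two types occur between them. A *block* is the union of the classes in a connected component of this relation that contains a linked pair. Singletons belong to no block. The type of a pair that is not inside one block is determined by its two classes.

Put $t=\ln^2n$. Call $H$ *tame* if it is 4-split and there are a background $b$ and sets $\hat A\supseteq A$, one for each class $A$ in a block, such that:

- **(T1)** The residual graph induced on each block has components of at most three nodes.
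- **(T2)** $|\hat A|\ge10t$, and $|\mathrm{Dif}_H(u,u')|\le t$ for all $u,u'\in\hat A$.
- **(T3)** For classes $A,B$ in one block, each node of $A$ has type $b(A,B)$ to all but at most $t$ nodes of $\hat B$.

For any background, if $A$ and $B$ are linked, equitability gives each node of $A$ a residual neighbour in $B$. Thus each residual component of a block meets every class of that block.

**Lemma 16.** *If $d\ge(\frac14+\varepsilon)\ln n$, then whp $G+P$ is tame.*

*Proof.* It is 4-split by Lemma 15. For $d>2\ln n$ there are whp no blocks. Otherwise use Section D.2. Take $\hat A$ to be the class of $\pi_1$ containing $A$, and put $b(A,B)=b_1(\hat A,\hat B)$ on each block. All blocks lie in $S_2$, and $\kappa^4\le n^{-1-\Omega(1)}$.

By (1), $D_1$ has $n(\ln n)^{O(1)}$ connected sets of four nodes. Whp none lies in $S_2$, which gives (T1). The degree bound in (1) gives (T3).

Two nodes of $\hat A$ differ on at most $5\ln n$ nodes of $W$. They have the same $G$-neighbours in $R$, so by (R1) they differ on at most $20\ln n$ nodes of $R$. This gives the second half of (T2).

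For the first half, note that every block has at least four nodes. It either contains two non-singleton classes, or is one class carrying two regular edge types, which is impossible on three or fewer nodes. By (T1), the block of $A$ lies within $D_1$-distance 2 of $\hat A$.

There are at most $n$ classes of $\pi_1$ with fewer than $10t$ nodes. The nodes within distance 2 of one such class form a set of size $(\ln n)^{O(1)}$. The probability that any of these sets contains four nodes of $S_2$ is at most $n(\ln n)^{O(1)}\kappa^4=o(1)$. So whp $|\hat A|\ge10t$ for every class $A$ in a block. □

**Lemma 17.** *Let $n$ be large, let $H,H'$ be tame on $n$ nodes, and suppose $\chi(v)=\chi(v')$. Then the connected components of $v$ and $v'$ are isomorphic by a map sending $v$ to $v'$.*

*Proof.* By Lemma 15 we may assume $v\in\Gamma$ and $v'\in\Gamma'$. Identify the two node sets by a bijection that preserves colours from $\Gamma$ to $\Gamma'$. Each block lies inside $\Gamma$ or is disjoint from it. The blocks inside $\Gamma$ coincide in the two structures, because they are determined by the parameters.

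**The structures are close.** At each node, $H$ and $H'$ differ on at most four pairs. A node outside $\Gamma$ has at most two non-null partners in each structure. At a node in $\Gamma$, differences occur only inside its block. There it has at most two partners of non-$b$ type in $H$ by (T1). It has equally many in $H'$, because the parameters agree.

**The backgrounds agree.** Let $A,B$ be classes in one block of $\Gamma$, and fix $a\in A$ and $w\in B$. Use primes for the witnesses of tameness of $H'$. We count types of $H'$ on $\hat A'\times\hat B$, treating diagonal pairs as exceptions.

For $x\in\hat A'$, compare the rows $H'(x,\cdot)$, $H'(a,\cdot)$ and $H(a,\cdot)$. By (T2), closeness and (T3),

$$H'(x,y)=b(A,B)\quad\text{for all but at most }(t+2)+4+t\text{ nodes }y\in\hat B.$$

For $y\in\hat B$, compare the columns $H'(\cdot,y)$, $H(\cdot,y)$, $H(\cdot,w)$ and $H'(\cdot,w)$. In the same way,

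$$H'(x,y)=b'(A,B)\quad\text{for all but at most }4+(t+2)+4+t\text{ nodes }x\in\hat A'.$$

Both sets have at least $10t$ nodes, and $2t+10<5t$. Each of the two types therefore occupies more than half of $\hat A'\times\hat B$. Hence $b(A,B)=b'(A,B)$.

**The blocks are isomorphic.** On each block of $\Gamma$, the two residual graphs now have the same parameters, with nodes coloured by class and edges by type. Nodes in the same class thus have isomorphic rooted universal covers in these graphs. All components have at most three nodes. As in Lemma 15, the covers determine the rooted components.

Every component meets every class of its block. So all components of the block, in both structures, are isomorphic, and their numbers agree. Match them block by block, sending $v$ to $v'$ if these nodes lie in a block. On the remaining classes, use any class-preserving bijections, again sending $v$ to $v'$ if needed. Types of pairs outside blocks depend only on the classes, so the result is an isomorphism $(\Gamma,v)\cong(\Gamma',v')$. □

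**Proof of Theorem 2(a).** Let the MPNN compute $\chi$ in $2n$ layers. If a colour occurs at a node $v$ of some tame structure $G+P$ on $n$ nodes, let the decoder return the posterior of $v$ in $G$. On other colours its value is arbitrary.

By Lemma 17 this is well defined, since the MRF is invariant and componentwise. By Lemma 16, for every $G$ the input is tame whp. On that event the output is exact at every node. □
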